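\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Two-Sided Mixture Approximation Bounds for Few-Step Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few-step masked diffusion sampler reveals many tokens at once, and one way to correlate them is to draw the step from a mixture of $M$ product distributions. Ahmed et al.\ showed that, on $L$ positions, the KL error of such a step is at least the total correlation of the target minus $(L-1)\log M$. This bound can vanish at $M=2$ while the true error stays linear in $L$ for every subexponential $M$. We ask \emph{what determines the error for an arbitrary target $P$}. Our answer is the \emph{residual correlation} $\Phi_P$, an explicit functional of the log-probabilities of random subsets of a sample. Every mixture of $M$ products has error at least $\Phi_P(\log(2ML))-3$. Conversely, $(ML)^{O(1/\eps^2)}$ products achieve error $(1+\eps)\Phi_P(\log(2ML))+O(\log(ML)/\eps)$. Neither bound depends on the vocabulary size, and both powers of $\eps$ are optimal. No function of the subset entropies, such as total or dual total correlation, can give such a characterization. The two-sided bound extends to samplers that hold one latent fixed over several steps.
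\end{abstract}

\section{Introduction}

The standard step of a masked diffusion model samples the revealed tokens independently \citep{sahoo2024}. Its smallest possible KL error against a target $P$ is the total correlation $\TC(P)$. Latent-Kernel Discrete Flow Maps (LKF) of \citet{ahmed2026} reduce this error by using a mixture
\begin{equation}
Q(x)=\sum_{k=1}^M w_kQ_k(x),\qquad Q_k(x)=\prod_{i=1}^L Q_k(x^i).
\label{eq:mix}
\end{equation}
Write $D_M(P)$ for the infimum of $\KL(P\|Q)$ over all such mixtures. The main theorem of that paper bounds the error by the correlation that the latent of $Q$ fails to capture, and concludes that
\begin{equation}
D_M(P)\ge\big[\TC(P)-(L-1)\log M\big]_+ .
\label{eq:old}
\end{equation}

Equation~\eqref{eq:old} is attained when one uniform hidden value is copied to every position. On other targets it loses in two ways. It lets each nat of the latent help at \emph{every position}, although a latent that settles one agreement says nothing about an unrelated one. It also averages over \emph{samples} before subtracting the latent budget, although the budget left unused by an easy sample cannot be passed to a hard one. Either loss can make the bound zero when the error is of order $L$.

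We remove both losses by looking at subsets of every size and letting the size depend on the sample. We then show that the resulting bound is achievable on every target, up to a factor $1+\eps$, an additive $O(\log(ML)/\eps)$, and a polynomial increase in the number of components.

The paper makes four contributions.
\begin{enumerate}
\item We prove a multiscale lower bound on $D_M(P)$ that contains Eq.~\eqref{eq:old} as its single-position case (Theorem~\ref{thm:lower}).
\item We construct a matching mixture from data samples and the exact factorized denoiser, with no dependence on the vocabulary size (Theorem~\ref{thm:upper}).
\item We extend both bounds to a latent that is frozen over $J$ steps (Theorem~\ref{thm:steps}).
\item We prove that both powers of $\eps$ are optimal (Theorem~\ref{thm:sharp}) and that subset entropies cannot replace our functional (Proposition~\ref{prop:rare}).
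\end{enumerate}

\section{Related work}

\textbf{Correlated denoising steps.} Mixtures of products are used for distillation by \citet{hayakawa2024}, and as kernels with a shared discrete latent by \citet{ahmed2026} and \citet{ivanov2026}. Besides Eq.~\eqref{eq:old}, \citet{ahmed2026} prove that parity needs exponentially many components. Their follow-up work replaces the latent by a Markov chain over the revealed positions \citep{domino2026}. We study the mixture class, and we are not aware of an earlier two-sided estimate of its KL error that covers every target and every $M$ independently of the vocabulary.

\textbf{Information curves.} \citet{chen2025} and \citet{lavenant2025} express the schedule-averaged error of factorized random-order samplers through the average entropies of subsets of each size. The first part of Theorem~\ref{thm:lower} uses the same curve. For mixtures the curve is insufficient, and we need its value on individual samples.

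\textbf{Decompositions into products.} The closest two-sided result is due to \citet{austin2020}. He shows that a mixture of $M$ products has dual total correlation $\DTC\le\log M$. In the other direction, if $\DTC(P)\le\delta^3L$, then $P$ is a mixture with mutual information at most $\DTC(P)$ whose terms are, on average, within $2\delta$ of products in normalized Hamming transportation distance. His proof conditions on a set of coordinates, as in the pinning lemma \citep{montanari2008,raghavendra2012}. Worst-case KL bounds based on mixtures of products appear in \citet{montufar2011}. Our construction starts from pinning, but it controls the number of components and the KL error for the given target.

\textbf{Coding arguments.} Approximating a law by a random list of product distributions goes back to \citet{wyner1975}. Choosing one entry from a list of independent samples, and paying for the logarithm of its index, is the idea behind one-shot channel simulation \citep{harsha2010,li2018}. We combine these ideas with the inequalities of \citet{han1978} and \citet{finner1992}.

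\section{Preliminaries and background}

\textbf{Setup.} The target $P$ is a distribution on $\cV^L$, where $\cV$ is finite and $L\ge2$, and $X\sim P$. For $S\subseteq[L]$, we write $x^S$ for the tokens in $S$ and $P(x^S)$ for their marginal probability. Logarithms are natural, $\avg$ is a uniform average, and $z_\pm=\max(\pm z,0)$. Log-probabilities are evaluated at points in the support of $P$. For an LKF transition, $P$ is the true transition law given the current masked sequence.

\textbf{Subset log-probabilities.} Set $f_0=0$, and for $1\le m\le L$ define
\begin{equation}
f_m(x)=\avg_{|S|=m}\log\frac1{P(x^S)},\qquad
F_m(x)=\frac Lm f_m(x)-f_L(x),\qquad
\HH_m=\E f_m(X).
\end{equation}
Han's inequality states that $\frac Lm\HH_m\ge\HH_L$ \citep{han1978}, so $\E F_m\ge0$. The two classical measures of correlation are at the ends of this family: $\E F_1=\TC(P)$ and $\E F_{L-1}=\DTC(P)/(L-1)$.

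\section{Method}

\subsection{Residual correlation}

For a latent budget of $R\ge0$ nats, define
\begin{equation}
\varphi_R(x)=\max_{1\le m\le L}\Big\{F_m(x)-\Big(\frac Lm-1\Big)R\Big\},
\qquad
\Phi_P(R)=\E\,\varphi_R(X).
\label{eq:phi}
\end{equation}
The term $m=L$ is zero, so $\varphi_R\ge0$. As a function of $R$, $\varphi_R(x)$ is nonincreasing and $(L-1)$-Lipschitz. The definition uses only marginals of $P$ and involves no optimization over latent variables.

The motivation is that the log-likelihood of a product on a whole sequence is exactly $L/m$ times its average log-likelihood on $m$ positions. Choosing among $e^R$ products can gain only about $R$ nats over the true marginal on those positions, and hence about $(L/m)R$ nats on the sequence.

\subsection{A mixture built from data samples}
\label{sec:construction}

Pinning $h$ positions produces up to $|\cV|^h$ components, because the latent must record the pinned tokens. We avoid this by splitting the sequence into halves and predicting each half from a few tokens in the opposite half of an \emph{independent} sample. The latent then only has to point to a sample that predicts well.

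For later use, we describe the construction for a distribution $P$ on $n\le L$ positions. Let $a=\lfloor n/2\rfloor$ and $b=n-a$. A permutation $\sigma$ of $[n]$ defines a \emph{split} into the set $A$ of its first $a$ entries and the set $B$ of the others. For $0\le h\le a$, let $A_h$ and $B_h$ be the first $h$ entries of each half.

Draw uniform permutations $\sigma_1,\sigma_2,\dots$ and samples $Y_1,Y_2,\dots\sim P$, all independently. An \emph{index} is either the symbol $*$ or a tuple $c=(g,h,p,p')$ of integers with $g,p,p'\ge1$ and $0\le h<L$. For $h\le a$, use the split $\sigma_g$ to define the product distribution
\begin{equation}
U_c(x)=\prod_{i\in A}P\big(x^i\mid X^{B_h}=Y_p^{B_h}\big)\;
\prod_{i\in B}P\big(x^i\mid X^{A_h}=Y_{p'}^{A_h}\big).
\label{eq:component}
\end{equation}
Each of the two factors is one output of the exact factorized denoiser. For $c=*$ or $h>a$, let $U_c$ be the product of the marginals of $P$. Give the indices the lengths
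\[
\lambda(*)=\log2,\qquad \lambda(g,h,p,p')=\log\big(16L\,(gpp')^2\big).
\]
Then $\sum_ce^{-\lambda(c)}=\frac12+\frac1{16}(\pi^2/6)^3<1$, so at most $M$ indices have $\lambda(c)\le\log M$. For $M\ge2$, let $\widehat Q_M$ be the mixture of these $U_c$ with weights proportional to $e^{-\lambda(c)}$. Each weight is at least $e^{-\lambda(c)}$. The construction needs no knowledge of $\Phi_P$.

\section{Theoretical analysis}

We first state the lower bound and its converse, then the extension to several steps, and finally the optimality of the remaining slack. Throughout, $C=2\cdot10^4$. We have not optimized this constant.

\medskip\noindent\textbf{The error of one step.}

\begin{theorem}[Multiscale lower bound]
\label{thm:lower}
For every $P$ on $\cV^L$ and every $M\ge1$,
\begin{align}
D_M(P)&\ge\max_{1\le m\le L}\Big\{\frac Lm\HH_m-\HH_L-\Big(\frac Lm-1\Big)\log M\Big\},\label{eq:lowa}\\
D_M(P)&\ge\Phi_P\big(\log(2ML)\big)-3.\label{eq:lowb}
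\end{align}
\emph{Proof in Appendix~\ref{proof:lower}.}
\end{theorem}

The terms $m=1$ and $m=L$ of Eq.~\eqref{eq:lowa} give Eq.~\eqref{eq:old}. The term $m=L-1$ gives $\DTC(P)\le\log M+(L-1)D_M(P)$, which recovers Austin's inequality for exact mixtures. Equation~\eqref{eq:lowb} moves the maximum inside the expectation, and in this form the bound has a converse.

\begin{theorem}[Matching upper bound]
\label{thm:upper}
Let $P$ be any distribution on $\cV^L$, $R\ge0$ and $0<\eps\le1$. If $\log M\ge C(R+\log L)/\eps^2$, then
\begin{equation}
D_M(P)\le\E\,\KL(P\|\widehat Q_M)\le(1+\eps)\,\Phi_P(R)+\frac{C(R+\log L)}{\eps}.
\end{equation}
\emph{Proof in Appendix~\ref{proof:upper}.}
\end{theorem}

Take $R=\log(2ML)$, so that $R+\log L\le3\log(ML)$. Combining the two theorems then gives a statement in which $\Phi_P$ no longer appears.

\begin{corollary}[Sampled components compete with optimal ones]
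\label{cor:oracle}
For every $P$, every $M\ge1$, $0<\eps\le1$ and $M'\ge(ML)^{3C/\eps^2}$,
\[
\E\,\KL(P\|\widehat Q_{M'})\le(1+\eps)D_M(P)+\frac{4C\log(ML)}{\eps}.
\]
\end{corollary}

\medskip\noindent\textbf{One latent over several steps.}
An LKF rollout keeps the same latent along the whole trajectory. Fix an ordered partition $\cT=(T_1,\dots,T_J)$ of $[L]$ into nonempty reveal sets, and let $x^{<j}$ be the tokens in $T_1\cup\dots\cup T_{j-1}$. Let $D^{\cT}_M(P)$ be the infimum of $\KL(P\|Q)$ over all samplers
\begin{equation}
Q(x)=\sum_{k=1}^Mw_k\prod_{j=1}^JQ_{k,j}(x^{T_j}\mid x^{<j})
\label{eq:frozen}
\end{equation}
in which every $Q_{k,j}(\cdot\mid x^{<j})$ is a product. Let $\varphi_{j,R}(x)$ be the function of Eq.~\eqref{eq:phi} for the law of $X^{T_j}$ given $x^{<j}$, which has $|T_j|$ positions, evaluated at $x^{T_j}$. Define
\[
\Phi^{\cT}_P(R)=\E\min_{\substack{R_1,\dots,R_J\ge0\\R_1+\dots+R_J\le R}}\ \sum_{j=1}^J\varphi_{j,R_j}(X).
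\]

\begin{theorem}[Frozen latent]
\label{thm:steps}
For every $P$, $\cT$ and $M$, with $\bar R=\log M+3J\log L$,
\[
D^{\cT}_M(P)\ge\Phi^{\cT}_P(\bar R)-\bar R .
\]
Conversely, if $R\ge0$, $0<\eps\le1$ and $\log M\ge C(R+J\log L)/\eps^2$, then
\[
D^{\cT}_M(P)\le(1+\eps)\,\Phi^{\cT}_P(R)+\frac{C(R+J\log L)}{\eps}.
\]
\emph{Proof in Appendix~\ref{proof:steps}.}
\end{theorem}

Up to the stated slack, a frozen latent therefore acts as a single budget that each sample divides among its steps.

\medskip\noindent\textbf{The slack is necessary.}

\begin{theorem}[Sharpness]
\label{thm:sharp}
The following hold over suitable finite vocabularies.
\begin{enumerate}
\item[(a)] For all $L\ge2$ and $R\ge0$, some $P$ has $D_2(P)=0$ and $\Phi_P(R)\ge(L-1)e^{-R-1}$.
\item[(b)] Let $\eps=1/s$ for an integer $s\ge4$. There are $L$ and $R\ge\log L$ such that, for every $M$, some $P$ on $L$ positions has $D_M(P)\ge(1+\eps)\Phi_P(R)+R/\eps$.
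\item[(c)] Let $\eps=1/(16s)$ for an integer $s\ge1$, and let $K>0$. There are $L$, $R\ge\log L$ and $P$ such that $D_M(P)\ge(1+\eps)\Phi_P(R)+KR$ whenever $\log M\le R/(512\eps^2)$.
\end{enumerate}
\emph{Proof in Appendix~\ref{proof:sharp}.}
\end{theorem}

Part (a) shows that the shift by $\log L$ in Eq.~\eqref{eq:lowb} is needed. By part (b), the additive term of order $R/\eps$ in Theorem~\ref{thm:upper} persists for any number of components that is independent of the vocabulary. By part (c), $\log M$ must be of order $R/\eps^2$ even if the additive term is allowed any dependence on $\eps$.

\section{Synthetic targets with known correlation}

Two targets isolate the two losses described in the introduction. In \emph{paired agreement}, the sequence consists of $L/2$ independent fair bits, each written twice. Its total correlation is $T=\frac L2\log2$, so Eq.~\eqref{eq:old} is zero for every $M\ge2$.

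\begin{proposition}[Many local agreements]
\label{prop:pairs}
For paired agreement and $0<\log M\le T$,
\[
\big(\sqrt T-\sqrt{\log M}\big)^2-\tfrac12\log2\le D_M(P)\le T.
\]
\emph{Proof in Appendix~\ref{proof:examples}.}
\end{proposition}

Thus $e^{o(L)}$ components remove only a vanishing fraction of the factorization error. Equation~\eqref{eq:lowa} is also informative at the sizes used in the LKF experiments. For $L=128$ and $M=8$, its term $m=28$ exceeds $27$ nats, out of $T\approx44.4$.

The second target, \emph{rare agreement}, copies one token to every position. That token usually takes a default value and is occasionally uniform on a very large set.

\begin{proposition}[Subset entropies do not determine the error]
\label{prop:rare}
For all $L\ge2$ and $M\ge1$, there are targets $P$ and $P'$ under which every subset of positions has the same entropy, while $D_6(P')=0$ and $D_M(P)\ge L-5$.
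\emph{Proof in Appendix~\ref{proof:examples}.}
\end{proposition}

Any valid lower bound that uses only subset entropies must therefore be trivial on this $P$ from six components onward. This includes all bounds based on $\TC$, $\DTC$ or the curve $(\HH_m)$.

\paragraph{Limitations.} The characterization does not resolve errors below order $\log(ML)$, and $C$ is far too large for Theorem~\ref{thm:upper} to apply at practical values of $M$. The construction assumes exact conditional marginals. Theorem~\ref{thm:sharp} concerns the comparison with $\Phi_P$ over unrestricted vocabularies, and we do not claim that Corollary~\ref{cor:oracle} has the best dependence on $\eps$. Finally, Theorem~\ref{thm:steps} fixes the reveal sets. For a schedule drawn at random in advance, its lower bound applies to the schedule-averaged divergence, which can exceed the divergence of the output law \citep{wu2026}.

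\section{Conclusion}

Residual correlation bounds the error of a latent mixture from below on every target, and a polynomially larger mixture built from data samples attains it up to a factor $1+\eps$ and a logarithmic additive term. The total-correlation bound for LKF corresponds to using subsets of size one and averaging over samples first. When the latent is shared by several steps, the same quantity applies after dividing the latent budget among them.

\appendix

\section{Notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$L$, $M$, $J$ & numbers of positions, components and steps\\
$D_M$, $D_M^{\cT}$ & optimal KL error in one step and along the schedule $\cT$\\
$f_m$, $\HH_m$ & average negative log-probability of $m$ positions, and its mean\\
$F_m$ & $(L/m)f_m-f_L$\\
$\varphi_R$, $\Phi_P(R)$ & residual correlation of a sample, and its mean\\
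$A,B$ and $A_h,B_h$ & halves of a split and their first $h$ entries\\
$U_c$, $\lambda(c)$ & component and length of the index $c$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower} (multiscale lower bound)}
\label{proof:lower}

Let $Q$ be as in Eq.~\eqref{eq:mix}. We may assume that $Q>0$ on the support of $P$, since otherwise the divergence is infinite. Fix $m$, and put $\theta=m/L$ and $N=\binom Lm$. Each position lies in a fraction $\theta$ of the $m$-sets, so $Q_k(x)^\theta=\prod_{|S|=m}Q_k(x^S)^{1/N}$. Subadditivity of $z\mapsto z^\theta$ and H\"older's inequality give
\[
Q(x)^\theta\le\sum_k\prod_{|S|=m}\big(w_k^\theta Q_k(x^S)\big)^{1/N}
\le\prod_{|S|=m}\Big(\sum_kw_k^\theta Q_k(x^S)\Big)^{1/N}.
\]
Suppose that $w_k^\theta\le Zw'_k$ for all $k$, where $w'$ is a probability vector, and set $Q'=\sum_kw'_kQ_k$. Taking logarithms yields
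\begin{equation}
\log\frac{P(x)}{Q(x)}\ge F_m(x)-\frac Lm\big(\log Z+\xi_m(x)\big),
\qquad
\xi_m(x)=\avg_{|S|=m}\log\frac{Q'(x^S)}{P(x^S)}.
\label{eq:holder}
\end{equation}

For Eq.~\eqref{eq:lowa}, take $Z=\sum_kw_k^\theta\le M^{1-\theta}$ and $w'_k=w_k^\theta/Z$. The mean of $-\xi_m$ is an average of KL divergences, so $\E\xi_m\le0$. Averaging Eq.~\eqref{eq:holder} over $P$ proves the claim.

For Eq.~\eqref{eq:lowb}, we need one $Q'$ for all $m$. Take $w'_k=\frac12(w_k+1/M)$. Since $(Mw_k)^\theta\le1+Mw_k$, we may use $Z=2M^{1-\theta}$, for which
\[
\frac Lm\log Z=\Big(\frac Lm-1\Big)\log(2M)+\log2.
\]
For a permutation $\pi$, let $\xi^\pi(x)\ge0$ be the largest value of $\log(Q'(x^S)/P(x^S))$ over the prefixes $S$ of $\pi$, including the empty one. Ville's inequality gives $\Pr[\xi^\pi(X)>y]\le e^{-y}$ for $y\ge0$. Indeed, the shortest prefixes on which the ratio exceeds $e^y$ define disjoint cylinders, and the $P$-mass of each is at most $e^{-y}$ times its $Q'$-mass.

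Let $\xi=\avg_\pi\xi^\pi$. Then $\xi\ge\xi_m$ for every $m$. Integrating the tail bound and using Jensen's inequality gives $\E\xi\le1$ and $\E(\xi-\log L)_+\le1/L$. Moreover,
\[
\frac Lm\,\xi_m\le\xi+\Big(\frac Lm-1\Big)\log L+(L-1)(\xi-\log L)_+ .
\]
Substitute into Eq.~\eqref{eq:holder} and maximize over $m$ for each $x$:
\[
\log\frac{P(x)}{Q(x)}\ge\varphi_{\log(2ML)}(x)-\log2-\xi(x)-(L-1)\big(\xi(x)-\log L\big)_+ .
\]
The three subtracted terms have total mean at most $\log2+2<3$. \qed

\subsection{The sampled components cover the target}

We need a special case of the inequality of \citet{finner1992}, and include its short derivation.

\begin{lemma}
\label{lem:finner}
For a distribution $\mu$ on $\cV^n$ and $1\le h\le n$,
\[
\sum_x\exp\Big(\frac nh\avg_{|S|=h}\log\mu(x^S)\Big)\le1 .
\]
\end{lemma}

\emph{Proof.} Call the sum $Z$, and let $\nu$ be the summand divided by $Z$. By Gibbs' inequality and then Han's inequality,
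\[
\log Z=\HH(\nu)+\frac nh\avg_{|S|=h}\E_\nu\log\mu(X^S)\le\HH(\nu)-\frac nh\avg_{|S|=h}\HH_\nu(X^S)\le0 .
\]
This proves the lemma. \qed

\medskip
The next lemma is the main step of the upper bounds. In it, $f_m$, $F_m$ and $\varphi_R$ are defined with $n$ in place of $L$.

\begin{lemma}[Covering]
\label{lem:cover}
Let $P$ be a distribution on $\cV^n$ with $1\le n\le L$ and $L\ge2$. Let $0<\eta\le1$ and $\zeta=6\log L$. Draw $X\sim P$ independently of the lists of Section~\ref{sec:construction}. There is an event $\cB$ of probability at most $1/L$ such that, almost surely, for every integer $R\ge0$ some index $c$ satisfies, with $r=R+\zeta$,
\begin{equation}
\lambda(c)\le\frac{187r}{\eta^2},\qquad
\log\frac{P(X)}{U_c(X)}+\lambda(c)\le(1+3\eta)\varphi_R(X)+\frac{113r}\eta+nR\,\mathbf 1_{\cB}.
\label{eq:cover}
\end{equation}
\end{lemma}

\emph{Proof.} Note that $r\ge\zeta>4$. The index $*$ has length $\log2$, and
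\[
\log\frac{P(x)}{U_*(x)}=F_1(x)\le\varphi_R(x)+(n-1)R.
\]
This settles $n=1$ with $\cB$ empty. It also proves Eq.~\eqref{eq:cover} on $\cB$, however that event is defined. Assume from now on that $n\ge2$, so that $a\ge n/3$, $b\ge n/2$ and $n/2\le a+1\le n$.

\medskip\emph{Step 1: the loss and cost of a split.}
For a split $\sigma$ and $0\le h\le a$, define the following functions of $x$:
\begin{gather*}
d=\log\frac{P(x)}{\prod_{i\in A}P(x^i\mid x^{B_h})\prod_{i\in B}P(x^i\mid x^{A_h})},\\
u=\log\frac{P(x^A\mid x^{B_h})}{P(x^A)},\qquad
v=\log\frac{P(x^B\mid x^{A_h})}{P(x^B)},\qquad W=u_++v_+ .
\end{gather*}
Here $d$ is the loss of Eq.~\eqref{eq:component} if both samples were equal to $x$, and $W$ will control the cost of replacing them by entries of the list. Define also
\[
\alpha=\log\frac{P(x^A\mid x^{B_h})}{\prod_{i\in A}P(x^i\mid x^{B_h})},\quad
\beta=\log\frac{P(x^B\mid x^{A_h})}{\prod_{i\in B}P(x^i\mid x^{A_h})},\quad
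\gamma=\log\frac{P(x)}{P(x^A)P(x^B)},
\]
so that
\begin{equation}
d+u+v=\alpha+\beta+\gamma .
\label{eq:identity}
\end{equation}
For $h\ge1$, let
\[
G=\log P(x)-\frac ah\avg_{S\subseteq A,\,|S|=h}\log P(x^S)-\frac bh\avg_{S\subseteq B,\,|S|=h}\log P(x^S\mid x^A),
\]
and define $G'$ by exchanging $(A,a)$ with $(B,b)$.

Under a uniform $\sigma$, each set of positions in these formulas is uniform among the sets of its size. In particular, $\avg_\sigma u=f_a+f_h-f_{a+h}$ and $\avg_\sigma G=\frac ahf_h+\frac bh(f_{a+h}-f_a)-f_n$. Together with the analogous computations for $d$, $v$ and $G'$, this gives, for every $x$,
\begin{equation}
\avg_\sigma d=n(f_{h+1}-f_h)-f_n,\qquad
\avg_\sigma G=F_h-\frac bh\avg_\sigma u,\qquad
\avg_\sigma G'=F_h-\frac ah\avg_\sigma v .
\label{eq:averages}
\end{equation}

\medskip\emph{Step 2: regular samples.}
Consider the family consisting of $u,v,G,G'$ for $1\le h\le a$, of $\alpha,\beta$ for $0\le h\le a$, and of $\gamma$. It has $6a+3\le5L$ members. For every fixed $\sigma$, each member $Z$ satisfies $\E e^{-Z(X)}\le1$. For $u,v,\alpha,\beta,\gamma$, this holds because each is the log-ratio of a marginal of $P$ to another probability distribution on the same positions. For $G$, sum $P(x)e^{-G(x)}$ first over $x^B$ and then over $x^A$, applying Lemma~\ref{lem:finner} to $P(\cdot\mid x^A)$ and then to the marginal on $A$. The case of $G'$ is symmetric.

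Let $\Gamma(x)=\sum_Z\avg_\sigma e^{-Z(x)}$, and call $x$ \emph{regular} if $\Gamma(x)\le L^6-1$. By Markov's inequality, the event $\cB_1$ that $X$ is not regular has probability at most $5L/(L^6-1)$. For regular $x$ and every member $Z$, Jensen's inequality gives
\begin{equation}
\avg_\sigma Z_-\le\avg_\sigma\log(1+e^{-Z})\le\log(1+\Gamma)\le\zeta .
\label{eq:negative}
\end{equation}

\medskip\emph{Step 3: many splits are suitable.}
Fix a regular $x$ and an integer $R\ge0$, and write $\varphi=\varphi_R(x)$. For $1\le h\le a$ we have $F_h\le\varphi+(n/h)R$. Equations~\eqref{eq:averages} and~\eqref{eq:negative} then give
\[
\avg_\sigma u\le\frac hb(F_h+\zeta)\le\frac{2h\varphi}n+2R+\zeta,\qquad
\avg_\sigma v\le\frac ha(F_h+\zeta)\le\frac{3h\varphi}n+3R+\zeta .
\]
Adding the negative parts yields $\avg_\sigma W\le5(h\varphi/n+r)$. This also holds for $h=0$, where $W=0$.

Set $m=\min\{a+1,\lceil nr/(\eta\varphi)\rceil\}$, with $m=a+1$ if $\varphi=0$. Let $\E'$ average over a uniform $\sigma$ and an independent uniform $h\in\{0,\dots,m-1\}$. Every such $h$ has $h\varphi/n\le r/\eta$. The first identity in Eq.~\eqref{eq:averages} telescopes in $h$. Hence
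\[
\E'W\le\frac{10r}\eta,\qquad
\E'd=F_m\le\varphi+\Big(\frac nm-1\Big)R\le(1+\eta)\varphi+R .
\]
The last inequality uses $n/m\le2$ when $m=a+1$, and $n/m\le\eta\varphi/r$ otherwise.

Let $\Lambda=d+4W$. By Eq.~\eqref{eq:identity}, $\Lambda\ge\alpha+\beta+\gamma$, so Eq.~\eqref{eq:negative} gives $\E'\Lambda_-\le3\zeta$. Therefore
\[
\E'\Lambda_+\le\Delta:=(1+\eta)\varphi+\frac{43r}\eta .
\]
By Markov's inequality, $\Lambda>(1+\eta)\Delta$ has probability at most $1/(1+\eta)\le1-\eta/2$, and $W>40r/\eta^2$ has probability at most $\eta/4$. Thus a fraction at least $\eta/4$ of the splits admit an $h\le a$ with
\begin{equation}
d+4W\le(1+3\eta)\varphi+\frac{86r}\eta,\qquad W\le\frac{40r}{\eta^2}.
\label{eq:suitable}
\end{equation}
Call these splits \emph{suitable} for $(x,R)$.

The first $g$ for which $\sigma_g$ is suitable has mean at most $4/\eta$, so it exceeds $4e^r/\eta$ with probability at most $e^{-r}$. Let $\cB_2$ be the event that $X$ is regular and this happens for some integer $R\ge0$. Summing over $R$ gives $\Pr[\cB_2]\le2L^{-6}$. Outside $\cB_1\cup\cB_2$, for every $R$ the first suitable $g$ satisfies
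\begin{equation}
\log g\le r+\log(4/\eta)\le2r/\eta .
\label{eq:g}
\end{equation}

\medskip\emph{Step 4: replacing the true tokens by samples.}
Fix $g$ and $h\le a$, and condition on $\sigma_g$. Give a value $z$ of $X^{B_h}$ the score $\prod_{i\in A}P(X^i\mid z)$, where $P(\cdot\mid z)$ is the conditional marginal given the tokens $z$ on $B_h$. Let $p$ be the first index at which $Y_p^{B_h}$ scores at least as well as $X^{B_h}$. It is finite almost surely.

Suppose first that $X^A$ and $X^{B_h}$ were drawn independently from their marginals. Given $X^A$, the scores of $X^{B_h},Y_1^{B_h},\dots,Y_N^{B_h}$ would be i.i.d., so the first would be the strict maximum with probability at most $1/(N+1)$. Hence $p>y$ would have probability at most $1/y$ for every real $y>0$. The true law of $(X^A,X^{B_h})$ has density $e^u$ with respect to this product law, so
\[
\Pr[p>y,\ u\le\ell]\le e^\ell/y .
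\]
Take $y=g^2e^{\zeta+2\ell}$ and sum over the integers $\ell\ge0$. Outside an event of probability at most $2g^{-2}L^{-6}$, the choice $\ell=\lceil u_+\rceil$ gives
\begin{equation}
\log p\le2\log g+\zeta+2u_++2 .
\label{eq:p}
\end{equation}
Exchanging the halves gives an index $p'$ that obeys the same bound with $v$ in place of $u$. Let $\cB_3$ be the union of the exceptional events over all $g$, all $h\le a$ and both halves. Then $\Pr[\cB_3]\le4(\pi^2/6)L^{-5}\le7L^{-5}$.

\medskip\emph{Step 5: conclusion.}
Put $\cB=\cB_1\cup\cB_2\cup\cB_3$. Since $L\ge2$, we have $\Pr[\cB]\le13L/(L^6-1)\le1/L$. Outside $\cB$, given $R$, take the first suitable $g$, an $h$ satisfying Eq.~\eqref{eq:suitable}, and the indices $p,p'$ of Step 4. For $c=(g,h,p,p')$, the choice of $p$ and $p'$ ensures $\log(P(X)/U_c(X))\le d$. By Eqs.~\eqref{eq:g} and~\eqref{eq:p},
\[
\lambda(c)\le\log(16L)+10\log g+4\zeta+4W+8\le4W+\frac{27r}\eta,
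\]
where we used $\log(16L)\le\zeta$ and $8\le2\zeta$. Equation~\eqref{eq:suitable} now gives both parts of Eq.~\eqref{eq:cover}. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (matching upper bound)}
\label{proof:upper}

Apply Lemma~\ref{lem:cover} with $n=L$, $\eta=\eps/3$ and the integer $\lceil R\rceil$. Then $r\le R+8\log L$, so the index it provides has $\lambda(c)\le1683r/\eps^2\le\log M$. Hence $\widehat Q_M(X)\ge e^{-\lambda(c)}U_c(X)$. Since $\varphi_{\lceil R\rceil}\le\varphi_R$,
\[
\log\frac{P(X)}{\widehat Q_M(X)}\le(1+\eps)\varphi_R(X)+\frac{339r}\eps+L\lceil R\rceil\mathbf 1_{\cB}.
\]
The last term has mean at most $\lceil R\rceil\le r$. Averaging over $X$ and the lists gives $\E\,\KL(P\|\widehat Q_M)\le(1+\eps)\Phi_P(R)+340r/\eps$, which implies the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:steps} (frozen latent)}
\label{proof:steps}

Write $n_j=|T_j|$, and let $F_{j,m}$ be the function $F_m$ of the conditional law at step $j$.

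\emph{Lower bound.} Let $Q$ be as in Eq.~\eqref{eq:frozen} and positive on the support of $P$. Define
\[
\xi_{k,j,m}=\avg_{S\subseteq T_j,\,|S|=m}\log\frac{Q_{k,j}(x^S\mid x^{<j})}{P(x^S\mid x^{<j})},
\qquad
R_{k,j}=\max\{0,\xi_{k,j,1},\dots,\xi_{k,j,n_j}\}.
\]
Because $Q_{k,j}$ is a product, for every $m\le n_j$ we have
\[
\log\frac{P(x^{T_j}\mid x^{<j})}{Q_{k,j}(x^{T_j}\mid x^{<j})}=F_{j,m}-\frac{n_j}m\,\xi_{k,j,m}.
\]
The left side is therefore at least $\varphi_{j,R_{k,j}}-R_{k,j}$. Let $k=k(x)$ maximize $\prod_jQ_{k,j}(x^{T_j}\mid x^{<j})$, and set $\xi=\sum_jR_{k,j}$. The maximal product is at least $Q(x)$, so
\[
\log\frac{P(x)}{Q(x)}\ge\sum_j\varphi_{j,R_{k,j}}(x)-\xi
\ge\min_{\sum_jR_j\le\bar R}\ \sum_j\varphi_{j,R_j}(x)-L(\xi-\bar R)_+-\xi .
\]
For the second inequality, scale the $R_{k,j}$ by $\bar R/\xi$ when $\xi>\bar R$ and use the Lipschitz bound.

For fixed $k$, Jensen's inequality gives $\E[e^{\xi_{k,j,m}}\mid X^{<j}]\le1$, so $\E[e^{R_{k,j}}\mid X^{<j}]\le L+1$. Since $R_{k,j}$ depends only on the first $j$ reveal sets, successive conditioning and a sum over $k$ give $\E e^\xi\le M(L+1)^J\le e^{\bar R}/L$. It follows that $\E\xi\le\bar R-\log L$. From $z_+\le e^{z-1}$ we also get $L\,\E(\xi-\bar R)_+\le1/e\le\log L$. Taking expectations proves the lower bound.

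\emph{Upper bound.} For each $j$ and each history $x^{<j}$ of positive probability, draw the lists of Section~\ref{sec:construction} for the conditional law of $X^{T_j}$. This gives products $U_{j,c}(\cdot\mid x^{<j})$. On other histories use arbitrary products. The indices and their lengths do not depend on the history.

Let the latent range over the tuples $k=(c_1,\dots,c_J)$ with $\lambda(k):=\sum_j\lambda(c_j)\le\log M$, and set $Q_{k,j}=U_{j,c_j}$ and $w_k\propto e^{-\lambda(k)}$. The sum of $e^{-\lambda(k)}$ over all tuples is at most one. Hence there are at most $M$ latent values, and $w_k\ge e^{-\lambda(k)}$.

Apply Lemma~\ref{lem:cover} with $\eta=\eps/3$ conditionally on each history, obtaining events $\cB^{(j)}$ of probability at most $1/L$. Given $X$, take an allocation $(R_j)$ that attains the minimum in $\Phi^{\cT}_P(R)$. The lemma holds for all integer budgets simultaneously, so we may use it at $\lceil R_j\rceil$ even though $R_j$ depends on all of $X$. With $\rho=R+8J\log L\ge\sum_j(\lceil R_j\rceil+\zeta)$, the resulting tuple has $\lambda(k)\le1683\rho/\eps^2\le\log M$, and
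\[
\log\frac{P(X)}{Q(X)}\le(1+\eps)\sum_j\varphi_{j,R_j}(X)+\frac{339\rho}\eps+(R+1)\sum_jn_j\mathbf 1_{\cB^{(j)}} .
\]
The last term has mean at most $R+1\le\rho$. Some choice of the lists therefore has $\KL(P\|Q)\le(1+\eps)\Phi_P^{\cT}(R)+340\rho/\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp} (sharpness)}
\label{proof:sharp}

\emph{Part (a).} Let $P$ put mass $e^{-R-1}$ on the all-ones string and the rest on the all-zeros string. Then $D_2(P)=0$. At the all-ones string, $F_1=(L-1)(R+1)$ and hence $\varphi_R\ge L-1$.

\medskip\emph{Part (b).} We use the classical discrepancy bound for inner products \citep[see][]{chor1988}. Let $N=s^2$ and $L=2N$, take a prime $q\ge L$, and set $R=\log q$. The target consists of $N$ independent pairs, each uniform on $\{(y,z)\in\mathbb F_q^n\times\mathbb F_q^n:\langle y,z\rangle=1\}$. We fix $M$ and let $n\to\infty$.

Each token is uniform on the nonzero vectors. Thus $-\log P(x^S)$ equals $|S|\log(q^n-1)$ minus $I$ times the number of complete pairs in $S$, where $I=\log((q^n-1)/q^{n-1})\le R$. A uniform $m$-set contains a given pair with probability $\frac{m(m-1)}{L(L-1)}$, so
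\begin{equation}
F_m=IN\Big(1-\frac{m-1}{L-1}\Big).
\label{eq:pairs}
\end{equation}
This is at most $R(N-\frac{m-1}2)$, and therefore
\[
\Phi_P(R)\le R\max_m\Big\{N+\frac32-\frac m2-\frac{2N}m\Big\}\le R\Big(s^2-2s+\frac32\Big).
\]
For $s\ge4$ it follows that $(1+\eps)\Phi_P(R)+R/\eps\le(s^2-\frac18)R$. It suffices to show that $\liminf_nD_M(P)\ge NR$.

Given a mixture $Q$, call a token \emph{heavy} if some component gives it probability above $\tau=q^{-3n/4}$ at some position. There are at most $ML/\tau$ heavy tokens. Let $E$ be the event that all pairs have inner product one and no token is heavy. Then $P(E)\ge1-ML^2/(\tau(q^n-1))\to1$.

Let $\omega=e^{2\pi\mathrm i/q}$. We have $\mathbf 1\{\langle y,z\rangle=1\}=\frac1q\sum_{c\in\mathbb F_q}\omega^{c(\langle y,z\rangle-1)}$. For $c\ne0$, the matrix $(\omega^{c\langle y,z\rangle})_{y,z}$ has orthogonal rows and operator norm $q^{n/2}$. Subprobability vectors $\mu,\nu$ with entries at most $\tau$ have Euclidean norm at most $\sqrt\tau$, and so
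\[
\sum_{\langle y,z\rangle=1}\mu(y)\nu(z)\le q^{-1}+q^{n/2}\tau=q^{-1}+q^{-n/4}.
\]
Applying this to each pair in each component gives $Q(E)\le(q^{-1}+q^{-n/4})^N$. With $\HH_{\rm b}$ the binary entropy, data processing yields
\[
\KL(P\|Q)\ge P(E)\log\frac1{Q(E)}-\HH_{\rm b}(P(E))\ge NR-o(1),
\]
uniformly in $Q$.

\medskip\emph{Part (c).} Fix an integer $n\ge8s(K+11)$ and set $L=sn$. Let $q$ be a sufficiently large integer, $\ell=\log q$ and $R=\ell/s^2\ge\log L$. We claim that there are maps $\psi_1,\dots,\psi_n:[q^3]\to[q^2]$ with two properties.
\begin{enumerate}
\item[(i)] Every fiber of every $\psi_i$ has at least $q/2$ elements.
\item[(ii)] If $Y$ is uniform on a set of at least $q^2$ elements, then $\sum_i\HH(\psi_i(Y))\ge2n\ell-\Delta$, where $\Delta=n\log4+3\ell+1$.
\end{enumerate}
As in the usual existence proof for extractors \citep{radhakrishnan2000}, choose all values of the maps independently and uniformly. By the Chernoff bound, (i) fails with probability at most $nq^2e^{-q/8}$.

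For (ii), fix a set of size $N=q^2$, and let $\delta_i=2\ell-\HH(\psi_i(Y))$. This is the divergence from uniform of the empirical law of $N$ independent uniform symbols in $[N]$. There are at most $4^N$ empirical laws, and one with divergence $\delta$ occurs with probability at most $e^{-N\delta}$. Hence $\E e^{N\delta_i}\le4^N$, and by independence $\Pr[\sum_i\delta_i>\Delta]\le e^{-N(3\ell+1)}$. A union bound over at most $q^{3N}$ sets leaves failure probability at most $e^{-N}$. Larger sets follow by concavity of entropy, since their uniform law is the average of the uniform laws on their $N$-subsets. This proves the claim.

Now let $Y$ be uniform on $[q^3]$. Put $X^i=\psi_i(Y)$ for $i\le n$, make the other positions constant, and let $P$ be the law of $X$.

We first bound $\Phi_P(R)$. With $Z=|S\cap[n]|$, property (i) and $P(x)\ge q^{-3}$ give
\[
-\log P(x^S)\le\ell\min(2Z,3)+\log2 .
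\]
For $m=1$, this yields $L(f_1-R)\le(2-1/s)n\ell+L\log2$. For $m\ge2$, use
\[
\min(2Z,3)\le2Z-\frac{Z(Z-1)}{2(m-1)},\qquad
\E Z=\frac{mn}L,\qquad
\E[Z(Z-1)]=\frac{m(m-1)n(n-1)}{L(L-1)},
\]
where the means are over a uniform $m$-set. They give
\[
\frac Lmf_m\le\Big(2n-\frac{n(n-1)}{2(L-1)}\Big)\ell+L\log2\le\Big(2-\frac1{4s}\Big)n\ell+L\log2 .
\]
Since $f_L\ge0$, $R\le\ell$ and $L\log2\le\ell$ for large $q$, we obtain $\Phi_P(R)\le(2-\frac1{4s})n\ell+2\ell$. Consequently,
\begin{equation}
(1+\eps)\Phi_P(R)\le\Big(2-\frac1{8s}\Big)n\ell+4\ell .
\label{eq:cphi}
\end{equation}

We next bound $D_M(P)$. The hypothesis on $M$ says that $M\le\sqrt q$. Given a mixture $Q$, let $k$ be the first component maximizing $Q_k(X)$, which is a function of $Y$. By Gibbs' inequality,
\[
-\E\log Q(X)\ge-\E\log Q_k(X)\ge\sum_{i\le n}\HH(X^i\mid k).
\]
The level sets of $k$ with fewer than $q^2$ elements have total probability at most $M/q\le q^{-1/2}$, and (ii) applies on all the others. Since $\HH(X)\le3\ell$, for large $q$ we get
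\[
\KL(P\|Q)\ge(1-q^{-1/2})(2n\ell-\Delta)-3\ell\ge(2n-7)\ell .
\]
This exceeds the right side of Eq.~\eqref{eq:cphi} by $(\frac n{8s}-11)\ell\ge KR$. \qed

\subsection{Proofs of Propositions~\ref{prop:pairs} and~\ref{prop:rare} (synthetic targets)}
\label{proof:examples}

For paired agreement, the computation behind Eq.~\eqref{eq:pairs} gives $F_m=T\frac{L-m}{L-1}\ge T(1-m/L)$. Let $\theta=\sqrt{(\log M)/T}$ and $m=\lceil\theta L\rceil$. Equation~\eqref{eq:lowa} gives
\[
D_M(P)\ge T\Big(1-\theta-\frac1L\Big)-\Big(\frac1\theta-1\Big)\theta^2T=T(1-\theta)^2-\frac12\log2 .
\]
The product of the marginals has error $T$, which proves Proposition~\ref{prop:pairs}.

For rare agreement, take an integer $N\ge3$. Let $Y=0$ with probability $1-1/\log N$, and otherwise let $Y$ be uniform on $[N]$. Let $P$ be the law of $(Y,\dots,Y)$. Since $\HH(Y)\le\log2+1<\log6$, some variable $Y'$ on six values has the same entropy. Let $P'$ be the law of $(Y',\dots,Y')$. Every nonempty subset has entropy $\HH(Y)$ under both targets, and $D_6(P')=0$. On the event $Y\ne0$ we have $F_1\ge(L-1)\log N$, so Eq.~\eqref{eq:lowb} gives
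\[
D_M(P)\ge(L-1)\Big(1-\frac{\log(2ML)}{\log N}\Big)-3 .
\]
This is at least $L-5$ for large $N$, which proves Proposition~\ref{prop:rare}. \qed

\subsection{Comparison to prior guarantees}

Equation~\eqref{eq:lowa} is never smaller than the bound \eqref{eq:old} of \citet{ahmed2026}, and on paired agreement it improves that bound from zero to order $L$. Austin's decomposition controls mutual information and transportation distance through $\DTC$. The target of Proposition~\ref{prop:rare} has $\DTC=\HH(Y)<2$, so no hypothesis on $\DTC$ alone can guarantee a KL error of $o(L)$ with a number of components that is independent of the vocabulary. The same example separates mixtures from factorized samplers, whose schedule-averaged error is determined by the entropy curve \citep{chen2025}. Theorems~\ref{thm:lower} and~\ref{thm:upper} cover these targets, and all others, with the single functional $\Phi_P$.

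\end{document}
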